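# SQUARE-ROOT CALIBRATION RATES: ONE MOVING AVERAGE AND ONE LINEAR TEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Smooth calibration* and *calibration distance* are standard measures of the quality of online probability forecasts. Their minimax rate was recently shown to be $\Theta(\sqrt T)$ by Anonymous (2026) and by Ji & Gu (2026). Both lower-bound proofs tailor the outcomes to the forecaster, and the former then uses a minimax theorem to obtain one distribution that is hard for all forecasters. We give a much shorter proof with an *explicit* distribution: each outcome is drawn with mean equal to an exponential moving average of the earlier ones. We use a single linear test, whose root is the final value of this average. A two-line calculation gives its expected score exactly, for every forecaster. This proves the full theorem, with one oblivious adversary and twice the previous constant. The same idea also proves the general *two-test principle* of Anonymous (2026), with its exact bound and no minimax theorem.

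## 1 INTRODUCTION

A forecaster is calibrated if the events to which it assigns probability about $p$ occur with frequency about $p$. In the online problem, a learner issues a forecast $p_t\in[0,1]$ and then observes an outcome $y_t\in\{0,1\}$, for $t=1,\dots,T$. Miscalibration is detected by a *test* $f:[0,1]\to\mathbb R$ through its *score*

$$S_f(T)=\sum_{t=1}^T (y_t-p_t)f(p_t). \tag{1}$$

The *smooth calibration error* $\mathrm{smCE}_T$ is the largest score of a 1-Lipschitz test bounded by one (Kakade & Foster, 2008). The *calibration distance* $\mathrm{CalDist}_T$ is the $\ell_1$ distance from the forecasts to an exactly calibrated sequence, and $\mathrm{LowerCalDist}_T$ is its fractional relaxation (Błasiok et al., 2023; Qiao & Zheng, 2024).

**Known rates and proofs.** Qiao & Zheng (2024) placed the minimax rates of these quantities between $\Omega(T^{1/3})$ and $O(\sqrt T)$. The main theorem of Anonymous (2026, Theorem 2) states that all three rates are $\Theta(\sqrt T)$. It also provides, for each $T$, one oblivious adversary against which all randomized learners have

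$$\mathbb E\big[\min\{\mathrm{smCE}_T,\mathrm{LowerCalDist}_T,\mathrm{CalDist}_T\}\big]\ \ge\ \frac{\sqrt T}{18\sqrt2}\approx0.039\sqrt T. \tag{2}$$

That proof builds an outcome law from the learner's forecast distributions and splits two scores into drift and fluctuation. It couples the fluctuation to a Rademacher sum and applies Khinchin's inequality. Finally, Sion's minimax theorem removes the dependence on the learner.

Ji & Gu (2026) prove the same rates with an adaptive adversary. Its mean follows the learner's cumulative residual, and its outcomes become constant once that residual crosses a threshold. Their analysis combines two stopped moment identities with a bound on the crossing probability. A simulation argument and Jensen's inequality then give a hard outcome sequence for each learner. Their constants are $9/155$ for smooth calibration and $9/310$ for the distances.

**Why the lower bound is not immediate.** Independent fair outcomes do not work, because a learner can bias its forecasts slightly to undo past fluctuations and reach polylogarithmic error (Qiao & Zheng, 2024). Both proofs above prevent this by making the outcomes respond to the learner. Most of their work goes into analyzing that response and then removing it.

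**Contribution I: A lower bound from one terminal test.** We show that no response is needed. Let the outcome mean $q_t$ be a martingale that moves a fraction $1/\sqrt T$ of the way toward each new outcome. Smooth calibration chooses its test in hindsight, so we may use $f(p)=q_{T+1}-p$. Seen from round $t$, the root of this test and the next outcome have the same mean $q_t$. Biasing the forecast therefore gains nothing and costs $(p_t-q_t)^2$. The root and the outcome are also positively correlated, which adds order $1/\sqrt T$ to the expected score in every round. Section 2 gives the calculation.

**Contribution II: The tight rates and the two-test principle.** Section 3 deduces the full theorem, with constant $(1-e^{-1})/8\approx0.079$ in (2). It adds only two known elementary facts, which we prove, so Sections 2 and 3 rely on no outside result. Section 4 is not needed for the main theorem. It applies the same idea to the abstract two-test principle (Anonymous, 2026, Theorem 1), so the simplification also covers that level of generality. We do not revisit that paper's results on kernels or delayed feedback. Appendix A credits the sources of our ingredients.

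## 2 THE TERMINAL-TEST LOWER BOUND

**Preliminaries: the forecasting game.** We use the protocol of Anonymous (2026), in which both players have measurable, possibly randomized strategies.

**Definition 1** (Online protocol)**.** In round $t$, the learner announces a distribution $\nu_t$ on $[0,1]$ and privately draws $p_t\sim\nu_t$. The adversary picks $y_t\in\{0,1\}$ knowing $\nu_t$ and the earlier rounds, but not the new draw. Both $p_t$ and $y_t$ are then revealed. An adversary is *oblivious* if it draws $(y_1,\dots,y_T)$ from a fixed law, independently of the learner's randomness.

For a loss $\mathcal L$, let $V_T(\mathcal L)$ be the infimum over learners of the supremum over adversaries of $\mathbb E[\mathcal L]$. Allowing only oblivious adversaries defines $V_T^{\rm obl}(\mathcal L)\le V_T(\mathcal L)$.

We collect all of the learner's randomness in a seed $\xi$. Thus $p_t$ is a function of $\xi$ and $y_{<t}=(y_1,\dots,y_{t-1})$.

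**Definition 2** (Moving-average adversary)**.** Set $\eta=1/\sqrt T$ and $q_1=1/2$. For $t=1,\dots,T$, use fresh randomness to generate

$$y_t\sim\mathrm{Bernoulli}(q_t),\qquad q_{t+1}=(1-\eta)q_t+\eta y_t. \tag{3}$$

The *terminal test* is $f_*(p)=q_{T+1}-p$.

Each update is a convex combination, so all $q_t$ lie in $[0,1]$. The adversary is oblivious and depends only on $T$.

**Theorem 1** (Terminal-test lower bound)**.** *Against the moving-average adversary, every randomized learner satisfies*

$$\mathbb E[S_{f_*}(T)]=\sum_{t=1}^T\mathbb E\big[(q_t-p_t)^2\big]+\frac{1-(1-1/T)^T}{4}\sqrt T\ \ge\ \frac{1-e^{-1}}4\sqrt T. \tag{4}$$

*Proof.* Write $\mathbb E_t$ for expectation given $(\xi,y_{<t})$, which determines $p_t$ and $q_t$. Put $v_t=q_t(1-q_t)$, the conditional variance of $y_t$. By (3), both $y_t$ and $q_{t+1}$ have conditional mean $q_t$, and their conditional covariance is $\eta v_t$. In particular $(q_t)$ is a martingale, so $\mathbb E_{t+1}[q_{T+1}]=q_{t+1}$. Hence

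$$\mathbb E_t\big[(y_t-p_t)(q_{T+1}-p_t)\big]=\mathbb E_t\big[(y_t-p_t)(q_{t+1}-p_t)\big]=(q_t-p_t)^2+\eta v_t. \tag{5}$$

Since $q_{t+1}$ has conditional variance $\eta^2v_t$,

$$\mathbb E_t[v_{t+1}]=q_t-(q_t^2+\eta^2v_t)=(1-1/T)\,v_t. \tag{6}$$

Thus $\mathbb E[v_t]=\frac14(1-1/T)^{t-1}$. Taking expectations in (5) and summing the geometric series gives the equality in (4). The inequality follows from $(1-1/T)^T\le e^{-1}$. □

## 3 TIGHT RATES FOR THE THREE CALIBRATION METRICS

We now transfer Theorem 1 to the three metrics and give a matching forecaster.

**The metrics.** Each definition refers to a completed transcript $(p_t,y_t)_{t\le T}$.

**Definition 3** (Smooth calibration error)**.** Set $\mathrm{smCE}_T=\sup_f|S_f(T)|$, where $f$ ranges over the 1-Lipschitz maps from $[0,1]$ to $[-1,1]$.

**Definition 4** (Calibration distances)**.** Finitely supported probability measures $\lambda_1,\dots,\lambda_T$ on $[0,1]$ form a *calibrated family* if $\sum_t(y_t-u)\lambda_t(\{u\})=0$ for all $u\in[0,1]$. The *cost* of the family is $\sum_t\mathbb E_{U\sim\lambda_t}|p_t-U|$. The infimum of this cost over calibrated families is $\mathrm{LowerCalDist}_T$. A sequence $(u_t)$ is *exactly calibrated* if its point masses form a calibrated family. The least cost $\sum_t|p_t-u_t|$ of such a sequence is $\mathrm{CalDist}_T$.

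The following comparison is standard (Błasiok et al., 2023; Qiao & Zheng, 2024).

**Proposition 1** (Comparison of the metrics)**.** *Every transcript satisfies* $\frac12\mathrm{smCE}_T\le\mathrm{LowerCalDist}_T\le\mathrm{CalDist}_T$.

*Proof.* The second inequality holds by definition. For the first, take $f$ as in Definition 3 and a calibrated family $(\lambda_t)$. Grouping terms by the value of $U$ gives $\sum_t\mathbb E_{U\sim\lambda_t}[(y_t-U)f(U)]=0$. The map $p\mapsto(y_t-p)f(p)$ is 2-Lipschitz, since both factors are 1-Lipschitz and bounded by one. Therefore

$$|S_f(T)|=\Big|\sum_t\mathbb E_{U\sim\lambda_t}\big[(y_t-p_t)f(p_t)-(y_t-U)f(U)\big]\Big|\le2\sum_t\mathbb E_{U\sim\lambda_t}|p_t-U|.$$

Take the supremum over tests and the infimum over families. □

**A matching forecaster.** For the upper bound we use the algorithm and argument of Arunachaleswaran et al. (2025), predicting at the midpoints of the grid.

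**Proposition 2** (Upper bound)**.** *A deterministic learner achieves $\mathrm{CalDist}_T\le\sqrt{2T}$ on every outcome sequence.*

*Proof.* Let $m=\lceil\sqrt{T/2}\rceil$, and keep counters $Z_0,\dots,Z_m$, initially zero. In round $t$, take the largest $i<m$ with $Z_i\ge0$ and predict $p_t=(i+\frac12)/m$. After seeing $y_t$, assign the round to the index $j=i+y_t$ and add $y_t-j/m$ to $Z_j$.

The counters $Z_0$ and $Z_m$ receive only zero increments. Hence $i$ exists and $Z_i\ge0\ge Z_{i+1}$. Outcome $0$ adds a number in $[-1,0]$ to $Z_i$, and outcome $1$ adds a number in $[0,1]$ to $Z_{i+1}$. So all counters stay in $[-1,1]$.

At the end, move each forecast to its assigned grid point $j/m$, at total cost $T/(2m)$. Then move the forecasts assigned to each $j$ to the average outcome of their rounds, at cost $|Z_j|$. The resulting sequence is exactly calibrated, and the total cost is at most $T/(2m)+m-1\le\sqrt{2T}$. □

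**Theorem 2** (Tight rates)**.** *For every $T\ge1$, the moving-average adversary forces all randomized learners to satisfy*

$$\mathbb E\big[\min\{\mathrm{smCE}_T,\mathrm{LowerCalDist}_T,\mathrm{CalDist}_T\}\big]\ \ge\ \frac{1-e^{-1}}8\sqrt T\ >\ \frac{\sqrt T}{13}. \tag{7}$$

*For each of the three metrics $\mathcal L$,*

$$\sqrt T/13\le V_T^{\rm obl}(\mathcal L)\le V_T(\mathcal L)\le2\sqrt{2T}.$$

*In particular, (2) holds, and both the adaptive and the oblivious minimax rates are $\Theta(\sqrt T)$.*

*Proof.* On every transcript, $q_{T+1}\in[0,1]$, so $f_*$ is among the tests of Definition 3. By Proposition 1, the minimum in (7) is therefore at least $\frac12\mathrm{smCE}_T\ge\frac12S_{f_*}(T)$. Taking expectations and applying Theorem 1 proves (7), and with it the lower bound on $V_T^{\rm obl}$. Propositions 1 and 2 give the upper bound on $V_T$. □

## 4 THE TWO-TEST PRINCIPLE: AN EXPLICIT ADVERSARY

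The proof of the main theorem is complete. Anonymous (2026) derives it from a principle about general pairs of tests, and we now show that a terminal test proves that principle too. The role of the root of $f_*$ is played by the following notion from that paper.

**Definition 5** (Sign threshold)**.** A point $r$ is a *sign threshold* of a test $g$ if $(r-p)g(p)\ge0$ for all $p\in[0,1]$.

**Lemma 1** (Responses give a threshold)**.** *Let $a\in(0,1/2)$ and let $g$ be a continuous test. Suppose that each distribution $\nu$ on $[0,1]$ admits $q\in[a,1-a]$ with $\mathbb E_{P\sim\nu}[(q-P)g(P)]\ge0$. Then $g$ has a sign threshold in $[a,1-a]$.*

*Proof.* Point masses show that $g(p)>0$ implies $p\le1-a$, and that $g(p')<0$ implies $p'\ge a$. If $g(p)>0>g(p')$, give $p$ and $p'$ probabilities proportional to $1/g(p)$ and $1/|g(p')|$. For every $q$, the expectation is then a positive multiple of $(q-p)-(q-p')=p'-p$, so $p\le p'$. Hence $r=\sup(\{a\}\cup\{p:g(p)>0\})$ is a sign threshold in $[a,1-a]$. □

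**Theorem 3** (Two-test principle; Anonymous, 2026, Theorem 1)**.** *Let $a\in(0,1/2)$ and $\gamma>0$, and let $g_+,g_-$ be continuous tests with the following properties:*

1. *Each distribution $\nu$ on $[0,1]$ admits one $q\in[a,1-a]$ with $\mathbb E_{P\sim\nu}[(q-P)g_\pm(P)]\ge0$ for both signs.*
2. *The function $d=(g_+-g_-)/2$ is at least $\gamma$ everywhere.*

*Then for each $T$, a single oblivious adversary forces all randomized learners to satisfy*

$$\mathbb E\big[\max\{|S_{g_+}(T)|,|S_{g_-}(T)|\}\big]\ \ge\ a\gamma\,\mathbb E\Big|\sum_{t=1}^T\varepsilon_t\Big|\ \ge\ a\gamma\sqrt{T/2}, \tag{8}$$

*where $\varepsilon_1,\dots,\varepsilon_T$ are independent fair signs.*

*Proof.* For $s\in[-1,1]$, put $g_s=\frac12(g_++g_-)+sd$. This is a convex combination of $g_+$ and $g_-$, so by property 1 and Lemma 1 it has a sign threshold in $[a,1-a]$.

The adversary draws the signs $\varepsilon_1,\dots,\varepsilon_T$. Let $\sigma=1$ if their sum is nonnegative, and $\sigma=-1$ otherwise. The terminal test is $g_\sigma\in\{g_+,g_-\}$. Define

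$$s_t=\mathbb E[\sigma\mid\varepsilon_{<t}],\qquad c_t=\mathbb E[\sigma\varepsilon_t\mid\varepsilon_{<t}].$$

We have $c_t\ge0$ because $\sigma$ is nondecreasing in $\varepsilon_t$. Let $r_t$ be the sign threshold of $g_{s_t}$ from Lemma 1. Given the signs, the adversary draws the outcomes independently, with $y_t\sim\mathrm{Bernoulli}(r_t+a\varepsilon_t)$. This law does not depend on the learner.

Now let $\mathbb E_t$ denote expectation given $(\xi,\varepsilon_{<t},y_{<t})$. Under this conditioning, $\varepsilon_t,\dots,\varepsilon_T$ remain independent and fair, since $y_{<t}$ was generated without them. Averaging first over $y_t$ given all the signs, and then over the remaining signs, gives

$$\begin{aligned}\mathbb E_t\big[(y_t-p_t)g_\sigma(p_t)\big]&=\mathbb E_t\big[(r_t-p_t+a\varepsilon_t)\big(g_0(p_t)+\sigma d(p_t)\big)\big]\\&=(r_t-p_t)\,g_{s_t}(p_t)+a\,c_t\,d(p_t)\ \ge\ a\gamma c_t.\end{aligned}$$

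Summing over rounds yields $\mathbb E[S_{g_\sigma}(T)]\ge a\gamma\,\mathbb E[\sigma\sum_t\varepsilon_t]=a\gamma\,\mathbb E|\sum_t\varepsilon_t|$, which proves the first inequality in (8). The second is the equal-weight case of Khinchin's inequality $\mathbb E|\sum_tw_t\varepsilon_t|\ge(\frac12\sum_tw_t^2)^{1/2}$, valid for all real $w_t$ (Szarek, 1976). □

## REPRODUCIBILITY STATEMENT

All proofs appear in full in the main text. The only result quoted without proof is Khinchin's inequality. It is used for the last numerical bound in (8) and plays no part in Theorems 1 and 2.

## AI USE STATEMENT

An AI system developed the arguments and wrote this manuscript. The proofs have not been refereed or formally verified.

## REFERENCES

Anonymous. Sharp rates in online calibration: Two-test lower bounds and kernel geometry. Under review for ICLR 2027, 2026.

Eshwar Ram Arunachaleswaran, Natalie Collina, Aaron Roth, and Mirah Shi. An elementary predictor obtaining $2\sqrt T+1$ distance to calibration. In *ACM–SIAM Symposium on Discrete Algorithms (SODA)*, pp. 1366–1370, 2025.

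Jarosław Błasiok, Parikshit Gopalan, Lunjia Hu, and Preetum Nakkiran. A unifying theory of distance from calibration. In *ACM Symposium on Theory of Computing (STOC)*, pp. 1727–1740, 2023.

Robert R. Bush and Frederick Mosteller. A stochastic model with applications to learning. *Annals of Mathematical Statistics*, 24(4):559–585, 1953.

Nicolò Cesa-Bianchi and Gábor Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Kaixuan Ji and Quanquan Gu. A matching lower bound for online smooth calibration. arXiv:2611.16097, 2026.

Sham M. Kakade and Dean P. Foster. Deterministic calibration and Nash equilibrium. *Journal of Computer and System Sciences*, 74(1):115–130, 2008.

Jean-François Mertens and Shmuel Zamir. The maximal variation of a bounded martingale. *Israel Journal of Mathematics*, 27:252–276, 1977.

Abraham Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. arXiv:1208.3164, 2012.

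M. Frank Norman. On the linear model with two absorbing barriers. *Journal of Mathematical Psychology*, 5:225–241, 1968.

Mingda Qiao and Letian Zheng. On the distance from calibration in sequential prediction. In *Conference on Learning Theory (COLT)*, pp. 4307–4357, 2024.

S. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58(2):197–208, 1976.

Shmuel Zamir. On the relation between finitely and infinitely repeated games with incomplete information. *International Journal of Game Theory*, 1:179–198, 1971.

## A ADDITIONAL RELATED WORK

### A.1 SMOOTH CALIBRATION AND CALIBRATION DISTANCE

The rate in Theorem 2 is due to Anonymous (2026) and Ji & Gu (2026). Our contribution is the proof, together with the explicit hard law and the improved constant.

The closest earlier argument to Section 2 is that of Ji & Gu (2026). Following Qiao & Zheng (2024), they use affine tests, and the penalty $(q_t-p_t)^2$ appears in their calculation. Until it stops, their adversary updates its mean by a multiple of $y_t-p_t$. Our update (3) uses $y_t-q_t$ instead, so up to the step size it is their rule run against the truthful forecaster. This makes the mean a martingale that ignores the learner and stays in $[0,1]$ without stopping. Placing the root of the test at the martingale's final value then shows that this one law is hard for all learners.

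The statement of Theorem 3 and the use of sign thresholds come from Anonymous (2026). Lemma 1 gives one direction of their Lemma D.1, which they prove by two minimax exchanges. They also perturb Bernoulli means by fair signs, as a coupling for analyzing a learner-dependent law. In Section 4, the signs define the law itself.

### A.2 MARTINGALE CONSTRUCTIONS

The process (3) is classical. It is the symmetric case of the linear learning model with two absorbing barriers (Bush & Mosteller, 1953; Norman, 1968). Gaining order $\sqrt T$ by revealing a hidden quantity through martingale steps of size $1/\sqrt T$ is a familiar idea in repeated games with incomplete information (Zamir, 1971; Mertens & Zamir, 1977; Neyman, 2012). In our proofs, the hidden quantity is the test. Selecting one of two alternatives by the sign of a completed random walk, as in Section 4, is the usual device in regret lower bounds for two experts (Cesa-Bianchi & Lugosi, 2006).
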